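# The Order of the Noise Power Needed to Mask All Stationary Gaussian Signals with a Given Correlation Decay

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study additive noise designed to conceal the presence of a stationary signal. For the class of all zero-mean stationary Gaussian signals whose covariances are bounded by a nonincreasing sequence $\rho_k$, we determine the least noise power up to absolute constants, for every record length $d$ and every total variation level $\delta\le 1/2$. It is of order

$$\frac1\delta\Big(\sum_{k<d}\rho_k^{2/3}(k+1)^{-1/3}\Big)^{3/2},$$

with no restriction on the law of the noise. Hence a stationary noise of finite power can hide the class for all time if and only if the series converges. Summability of $\rho_k$ is not enough. For a single ergodic signal of finite variance without spectral lines, we find the exact long-record limit of the maximal classification error under equal priors.

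## I. Introduction

A detector receives a record $y\in R^d$. Under hypothesis 1 the record is a noise $M$, called the mask. Under hypothesis 2 it is $M+X$, where $X$ consists of $d$ consecutive samples of a stationary signal independent of $M$. The detector knows both laws. With equal priors its least probability of error is $\frac12(1-\Delta_d)$, where

$$\Delta_d(M,X)=\mathrm{TV}(M,\,M+X)$$

is the total variation distance between the two laws. For infinite records, $\Delta_\infty$ is the increasing limit of $\Delta_d$.

The masking problem of Jones [1, Example 2] asks for a stationary mask of bounded mean and power that makes this error as large as possible. Subtracting $EM$ from the record does not change $\Delta_d$. We therefore take all masks to have mean zero, and call $d^{-1}E|M|^2$ the *power*. We treat two versions of the problem.

**Example 1. The Known Signal**

The mask is designed for one given signal. If the signal is ergodic, has finite variance and has no spectral lines, we obtain the exact optimum as $d\to\infty$. The optimum depends only on the mean and variance of the signal and the power of the mask.

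**Example 2. The Unknown Spectrum**

The designer knows only that the signal is Gaussian and how fast its correlations decay. Given $\rho_0\ge\rho_1\ge\dots\ge0$, let $\mathcal G(\rho)$ be the class of zero-mean stationary Gaussian signals whose covariances satisfy $|r(k)|\le\rho_k$ for all $k\ge0$. We say that $M$ *$\delta$-hides* $\mathcal G(\rho)$ if $\Delta_d(M,X)\le\delta$ for every $X$ in the class. The detector may be tuned to $X$, but the mask may not.

Our main result is that, for $\delta\le1/2$, the least power of such a mask lies between two absolute constant multiples of $A_d/\delta$, where

$$A_d=\Big(\sum_{k=0}^{d-1}\frac{\rho_k^{2/3}}{(k+1)^{1/3}}\Big)^{3/2}.$$

In particular, the boundary between classes that can and cannot be hidden forever lies strictly inside the short-memory range. An envelope of order $1/(k\log^\gamma k)$ is summable for $\gamma>1$, but its class can be hidden with finite power only for $\gamma>3/2$.

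Fishman, Jones and Therrien [2] treated a known Gaussian signal, using Gaussian masks and the divergence in place of the error. Shamai and Verdú [3] found the worst noise for a deterministic scalar signal, and our solution of Example 1 extends their mixture of two lattice laws. That an uncertain noise level can defeat arbitrarily long observation is known from the work of Tandra and Sahai [4], and from covert communication with a jammer of random power [5], [6]. We know of no earlier determination of the power required in Example 2.

Our construction uses the cosine-squared density, whose small Fisher information is classical [7]; see also [8] for its use on cubes. The exponent $3/2$ has a counterpart in tree arguments for differentially private counting [9]. No result of that work is used here. The main difficulty is the lower bound: a finite record of an arbitrary noise has no spectral density, and adding a random signal does not simply translate its periodogram.

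In Section II we state the main theorem and construct the mask. In Section III we construct a discriminant that works against every noise, and in Section IV we deduce the lower bound. Section V contains applications, and Section VI solves Example 1.

Throughout, $c$ and $C$ denote positive absolute constants, and "avg" denotes an arithmetic mean. Spectral densities are normalized by $S(x)=\sum_k r(k)e^{ikx}$. We often use the fact that applying the same randomized map under both hypotheses cannot increase total variation.

## II. The Main Theorem and a Mask with Random Spectrum

**Theorem 1.** Let $\rho_0\ge\rho_1\ge\dots\ge0$ and $0<\delta<1$.

(a) If $1\le d\le\infty$ and $A_d<\infty$, some stationary mask of power at most $CA_d/\delta$ $\delta$-hides $\mathcal G(\rho)$ on records of length $d$.

(b) If $d<\infty$, every mask that $\delta$-hides $\mathcal G(\rho)$, stationary or not, has power at least $c_\delta A_d$. Here $c_\delta>0$ depends only on $\delta$, and for $\delta\le1/2$ one may take $c_\delta=c/\delta$.

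**Corollary 1.** If $A_\infty<\infty$ and $\delta\le1/2$, the least power of a stationary mask that $\delta$-hides $\mathcal G(\rho)$ on infinite records is of order $A_\infty/\delta$. If $A_\infty=\infty$, every stationary mask of finite power satisfies

$$\sup_{X\in\mathcal G(\rho)}\Delta_\infty(M,X)=1.$$

*Proof.* Use (a) with $d=\infty$, and apply (b) to records of increasing length. ∎

It is convenient to group the lags dyadically. Put $a_j=2^j\rho_{2^j-1}$ for $j\ge0$. Since $\rho$ is nonincreasing, Cauchy condensation gives

$$cA_d^{2/3}\le\sum_{2^j\le d}a_j^{2/3}\le CA_d^{2/3}.\tag{1}$$

The mask will be a mixture of stationary Gaussian laws. Its spectral density is drawn once, with independent fluctuations of size $t_j$ at frequency resolution $2^{-j}$.

**Lemma 1.** Let $t_0,t_1,\dots\ge0$ be summable. There is a stationary mask of power $3\sum t_j$ such that, for every $d$ and every zero-mean stationary Gaussian signal $X$ with covariance $r$,

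$$\Delta_d(M,X)^2\le2\pi^2\sum_{2^j\le d}\ \frac{2^j}{t_j^2}\sum_{2^j\le|k|+1<2^{j+1}}r(k)^2,\tag{2}$$

where $0/0=0$.

*Proof.* Let $\mathcal F_n(x)=\sum_{|k|<n}(1-|k|/n)e^{ikx}\ge0$ be the Fejér kernel, and let $V_n=2\mathcal F_{2n}-\mathcal F_n$. Then $V_n$ has degree less than $2n$, and its Fourier coefficients equal 1 for $|k|\le n$.

At level $j$ take $n=2^{j+1}$, $N=4n$ and $z_a=2\pi a/N$ for $0\le a<N$. Define the even functions

$$\phi_{ja}(x)=\frac{V_n(x-z_a)+V_n(x+z_a)}{2N}.$$

Averaging over the points $z_a$ integrates trigonometric polynomials of degree less than $N$ exactly. Hence $\sum_a|\phi_{ja}|\le3$. For the same reason, the polynomial

$$S_j(x)=\sum_{2^j\le|k|+1<2^{j+1}}r(k)e^{ikx}$$

satisfies

$$S_j=\sum_aS_j(z_a)\phi_{ja},\qquad \sum_aS_j(z_a)^2=2^{j+3}\sum_{2^j\le|k|+1<2^{j+1}}r(k)^2.\tag{3}$$

Let the $U_{ja}$ be independent with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Given $U$, let $M$ be the zero-mean stationary Gaussian process with spectral density

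$$\sum_jt_j\Big(3+\sum_aU_{ja}\phi_{ja}\Big)\ge0.$$

This mask is stationary and has power $3\sum t_j$.

Let $d$ be finite. The levels with $2^j\le d$ contain every lag $|k|<d$. By (3), adding $X$ has the same effect on the conditional covariance of the record as replacing $U_{ja}$ by $U_{ja}+S_j(z_a)/t_j$ at these levels. So $\Delta_d$ is at most the total variation distance between $U$ and this translate.

For one coordinate,

$$\int\big(\sqrt{p(u)}-\sqrt{p(u-h)}\big)^2du\le h^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2h^2}4.$$

This squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. With (3), this proves (2). The case $d=\infty$ follows by passing to the limit. ∎

*Proof of Theorem 1(a).* For $X\in\mathcal G(\rho)$, the right side of (2) is at most $4\pi^2\sum_{2^j\le d}a_j^2/t_j^2$. Put $W=\sum_{2^j\le d}a_j^{2/3}$. Choose

$$t_j=2\pi\delta^{-1}W^{1/2}a_j^{2/3}\quad\text{for }2^j\le d,$$

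and $t_j=0$ otherwise. Then $\Delta_d\le\delta$, and the power is $6\pi W^{3/2}/\delta$. Now use (1). ∎

## III. A Discriminant Function for Arbitrary Noise

The construction pays $\sum t_j$ to keep its spectrum nonnegative. One might hope that a better mask could let the fluctuations at different resolutions add in quadrature. To exclude this, we use a nonlinear measure of the local noise floor whose fluctuations are absolutely summable over all resolutions.

### A. The Noise Floor

Let $\ell\le d$ be powers of 2. Attach the coordinates of $y\in R^d$ to the frequencies $x_i=2\pi i/d$, $0\le i<d$. Bisect $[0,2\pi)$ repeatedly until each interval contains $\ell$ frequencies, and call the final intervals *leaves*. There are $2^n$ intervals of depth $n$. An interval $I$ has length $|I|$, midpoint $z_I$, left half $I^-$ and right half $I^+$.

For a leaf $B$ put $f_B=\operatorname{avg}_{x_i\in B}y_i^2$. For the other intervals define recursively

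$$f_I=\tfrac23\min(f_{I^-},f_{I^+})+\tfrac13\max(f_{I^-},f_{I^+}),\qquad D_I=f_{I^-}-f_{I^+}.$$

Equivalently, $f_I=\frac12(f_{I^-}+f_{I^+})-\frac16|D_I|$. Thus $0\le f_I\le\operatorname{avg}_{x_i\in I}y_i^2$, and telescoping over the depths gives

$$\sum_n\ \operatorname*{avg}_{I\text{ of depth }n}|D_I|\le\frac{6|y|^2}d.\tag{4}$$

Expanding the recursion, we may also write

$$f_I=\sum_{B\subset I}p_{B|I}f_B.$$

The weights $p_{B|I}$ depend on $y$. They form a probability distribution that divides its mass in the ratio $1:2$ or $2:1$ at each bisection.

The next lemma says that $f_I$ responds to added Gaussian power almost as a weighted average of the spectrum would, although its weights depend on the data.

**Lemma 2.** Let $y_i=u_i+\sqrt{v_i}\,G_i$, where $E|u|^2\le d$, $\frac12\le v_i\le\frac32$, and $G$ is a standard normal vector independent of $(u,v)$. Derivatives with respect to $v$ are taken with $u$ and $G$ fixed, and exist almost surely. For $\varepsilon>0$ put

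$$N_I=\sum_i\Big|\frac{\partial f_I}{\partial v_i}\Big|,\qquad
\Gamma_I=\max_{0\le k\le\varepsilon d}\Big|\sum_i\frac{\partial f_I}{\partial v_i}\cos kx_i-\sum_Bp_{B|I}\cos kz_B\Big|.$$

Then, averaging over the intervals of any one depth,

$$E\operatorname{avg}N_I^2\le C,\qquad E\operatorname{avg}\Gamma_I\le C(\ell^{-1/2}+\varepsilon\ell).$$

The proof is in the Appendix.

### B. The Discriminant

We use two known results. First, let $\Sigma_1,\Sigma_2$ be positive definite, and let $h$ be the Hilbert–Schmidt norm of $\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}$. Then [10]

$$\tfrac1{100}\min(1,h)\le\mathrm{TV}\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)\le\tfrac32h.\tag{5}$$

Second, let $g$ be a standard normal vector in $R^n$, and let $F:R^n\to R^n$ be bounded and Lipschitz. Gaussian integration by parts gives [11, Section 1.3]

$$E\Big(\sum_kg_kF_k-\sum_k\partial_kF_k\Big)^2=E\sum_kF_k^2+E\sum_{k,l}\partial_lF_k\,\partial_kF_l.\tag{6}$$

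For $j\ge1$ let $\Lambda_j=\{k:2^{j-1}\le k<2^j\}$. Given a finitely supported sequence $b_j\ge0$ and independent standard normal variables $g_k$, define

$$s_g(x)=\sum_{j\ge1}2^{1-j}b_j\sum_{k\in\Lambda_j}\tanh(g_k)\cos kx.\tag{7}$$

**Theorem 2.** For every $\eta>0$ there are $R\ge1$ and $\varepsilon>0$ with the following property. Let $d$ be a power of 2, and let $M$ be any mask in $R^d$ of power at most 1, independent of $g$. Suppose that

$$\sum_jb_j^{2/3}=R,\qquad \max_jb_j\le\varepsilon,\qquad b_j=0\ \text{ whenever }2^j>\varepsilon d.$$

Then $|s_g|\le1/2$. Let $\Pi_g$ be the law of $M$ plus an independent zero-mean stationary Gaussian signal with spectral density $1+s_g$. For every probability law $\nu$ on $R^d$,

$$E\,\mathrm{TV}(\nu,\Pi_g)\ge1-\eta.$$

*Proof.* We use a leaf size $\ell$ and a clipping level $\tau$, both chosen at the end. We require $\varepsilon\le1/(256\ell)$ and $\varepsilon^{1/3}R\le1/2$. The second condition gives $|s_g|\le\sum b_j\le1/2$.

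*Step 1: passage to frequency coordinates.* The covariance at lag $k\in\Lambda_j$ is $r(k)=2^{-j}b_j\tanh g_k$. Replace the Toeplitz covariance matrix by the symmetric circulant with the same coefficients. Both matrices have all eigenvalues at least $1/2$. Their squared Hilbert–Schmidt distance is

$$2\sum_{k\ge1}k\,r(k)^2\le\sum_jb_j^2\le\varepsilon^{4/3}R.$$

By (5), the replacement changes $\Pi_g$ by at most $3\varepsilon^{2/3}R^{1/2}$ in total variation.

The orthogonal Hartley transform diagonalizes all symmetric circulants. After applying it, the observation under hypothesis 2 is

$$y_i=u_i+\sqrt{v_i}\,G_i,\qquad v_i=1+s_g(x_i),$$

where $u,G,g$ are independent and $E|u|^2\le d$. Under hypothesis 1, which corresponds to $\nu$, the observation is independent of $g$.

*Step 2: definition of the discriminant.* Put $w_j=b_j^{2/3}/R$, and omit the levels with $w_j=0$. Then $\sum w_j=1$ and $w_j\le\varepsilon^{2/3}$. Put $\kappa=R^{3/2}/\tau$, so that

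$$\frac{b_j}{\tau\sqrt{w_j}}=\kappa w_j.\tag{8}$$

Let $\mathcal I_j$ be the set of intervals of depth $j+6$. Since $2^j\le d/(256\ell)$, the quarters of these intervals are unions of leaves. Let $\psi(t)=\max(-1,\min(t,1))$, and define

$$F_k(y)=\sqrt{w_j}\ \operatorname*{avg}_{I\in\mathcal I_j}\ \psi\Big(\frac{D_I}{\tau w_j}\Big)\sin kz_I\quad(k\in\Lambda_j),\qquad L_g(y)=\sum_kg_kF_k(y).$$

The functions $I\mapsto\sin kz_I$, for $k\in\Lambda_j$, are orthogonal on $\mathcal I_j$ and have mean square $1/2$. Bessel's inequality gives $\sum_kF_k^2\le1$. Hence

$$EL_g^2\le1\quad\text{under hypothesis 1.}\tag{9}$$

From now on we work under hypothesis 2. For fixed $u$ and $G$, the vector $F$ is a bounded Lipschitz function of $g$. Given $(u,g)$, the vector $y$ has a density, so the events $D_I=0$ and $|D_I|=\tau w_j$ have probability zero. The chain rule therefore applies almost surely. For $k\in\Lambda_j$ and $l\in\Lambda_{j'}$ it gives

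$$\partial_lF_k=\frac{2^{1-j'}b_{j'}}{\tau\sqrt{w_j}}\tanh'(g_l)\operatorname*{avg}_{I\in\mathcal I_j}\mathbf 1_{\{|D_I|<\tau w_j\}}\,Q_I(l)\sin kz_I,\tag{10}$$

where $Q_I(l)=\sum_i(\partial D_I/\partial v_i)\cos lx_i$.

*Step 3: $L_g$ is close to $\sum_k\partial_kF_k$.* Let $H_{jj'}$ be the Hilbert–Schmidt norm of the block (10). Put

$$Y_j^2=\operatorname*{avg}_{I\in\mathcal I_j}(N_{I^-}+N_{I^+})^2.$$

By Lemma 2, $EY_j^2\le C$. Apply Bessel's inequality in $k$, use $|Q_I(l)|\le N_{I^-}+N_{I^+}$, and sum over the $2^{j'-1}$ values of $l$. This gives

$$H_{jj'}\le\frac{2^{(1-j')/2}b_{j'}}{\tau\sqrt{w_j}}\,Y_j.$$

By Cauchy–Schwarz and (8),

$$E\sum_{k,l}|\partial_lF_k\,\partial_kF_l|\le E\sum_{j,j'}H_{jj'}H_{j'j}\le C\kappa^2\Big(\sum_j2^{-j/2}w_j\Big)^2\le C\kappa^2\varepsilon^{4/3}.$$

Applying (6) conditionally on $(u,G)$, we obtain

$$E\Big(L_g-\sum_k\partial_kF_k\Big)^2\le1+C\kappa^2\varepsilon^{4/3}.\tag{11}$$

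*Step 4: $\sum_k\partial_kF_k$ is large.* Let $k\in\Lambda_j$ and $I\in\mathcal I_j$. Then $\lambda=k|I|$ lies in $[\pi/64,\pi/32)$.

Each of the distributions $p_{\cdot|I^-}$ and $p_{\cdot|I^+}$ puts mass at least $1/3$ on its outer quarter of $I$. Their centers of mass are therefore at least $|I|/6$ apart. Expand $\cos kx$ to first order about $z_I$. The remainder on $I$ is at most $\lambda^2/8$, so

$$Q_I(k)\sin kz_I\ge\frac\lambda6\sin^2kz_I-\frac{\lambda^2}4-\Gamma_{I^-}-\Gamma_{I^+}.$$

Let $\omega_j$ be the fraction of intervals in $\mathcal I_j$ with $|D_I|\ge\tau w_j$. Since $\lambda/12-\lambda^2/4>1/500$, the average in (10), for $l=k$, is at least

$$\frac1{500}-\omega_j-\operatorname*{avg}_{I\in\mathcal I_j}(\Gamma_{I^-}+\Gamma_{I^+}).$$

Summing over $k$, and using (8) and $0<\tanh'\le1$, we get

$$\sum_k\partial_kF_k\ge\kappa\Big(\frac\Theta{500}-\Xi\Big),$$

where

$$\Theta=\sum_jw_j\operatorname*{avg}_{k\in\Lambda_j}\tanh'(g_k),\qquad
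\Xi=\sum_jw_j\Big(\omega_j+\operatorname*{avg}_{I\in\mathcal I_j}(\Gamma_{I^-}+\Gamma_{I^+})\Big).$$

Since $\tanh't\ge e^{-t^2}$, we have $E\Theta\ge3^{-1/2}>1/2$. Also $\operatorname{Var}\Theta\le\sum w_j^2\le\varepsilon^{2/3}$.

The telescoping bound (4) controls the clipping at all levels together:

$$\sum_jw_j\omega_j\le\frac1\tau\sum_j\operatorname*{avg}_{I\in\mathcal I_j}|D_I|\le\frac{6|y|^2}{\tau d}.$$

As $E|y|^2\le5d/2$, Lemma 2 yields $E\Xi\le C(\tau^{-1}+\ell^{-1/2}+\varepsilon\ell)$. By the Chebyshev and Markov inequalities, $\Theta\ge1/4$ and $\Xi\le1/4000$ outside an event of probability at most

$$C(\varepsilon^{2/3}+\tau^{-1}+\ell^{-1/2}+\varepsilon\ell).$$

Outside that event, $\sum_k\partial_kF_k\ge\kappa/4000$.

*Step 5: the test.* Decide for hypothesis 2 when $L_g>\kappa/8000$. By (9), (11) and Steps 1 and 4, the sum of the two error probabilities, averaged over $g$, is at most

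$$C\big(\tau^{-1}+\ell^{-1/2}+\tau^2R^{-3}+\varepsilon\ell+\varepsilon^{2/3}R^{1/2}\big).$$

Choose $\tau$ and $\ell$ large, then $R$ large, and finally $\varepsilon$ small. The bound is then at most $\eta$. ∎

## IV. The Lower Bound on the Masking Power

To use Theorem 2 we must make $s_g$ part of a nonnegative spectrum of power at most $\rho_0$. Let $s_{g,j}$ be the $j$'th term of (7). The coefficients $\tanh g_k$ are independent, symmetric and bounded by 1, so the Salem–Zygmund inequality [12, Chapter 6] gives

$$E\sup_x|s_{g,j}(x)|\le Cb_j\,2^{-j/2}\sqrt j.\tag{12}$$

This suffices when $\rho$ decays quickly. For general $\rho$ we first restrict attention to a frequency band in which the mask is weak.

**Lemma 3.** Let $m=2^i$ divide $d$, and put $\rho'_n=m\rho_{(n+1)m-1}$. If a mask of length $d$ and power $K$ $\delta$-hides $\mathcal G(\rho)$, then some mask of length $d/m$ and power at most $32K$ $\delta$-hides $\mathcal G(\rho')$. The dyadic sequence belonging to $\rho'$ is $a'_j=a_{i+j}$.

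*Proof.* The last assertion is immediate, as is the case $m=1$. Let $m\ge2$ and $p=m/2$. For each vector $h$ in the real Fourier orthonormal basis of $R^p$, define

$$(Hy)_n=\sum_{t=0}^{p-1}h_t\,y_{nm+t},\qquad0\le n<d/m.$$

The sum of $E|HM|^2$ over the $p$ basis vectors is at most $dK$. Fix an $h$ for which $E|HM|^2\le2Kd/m$.

Extend $h$ by zero and put $q(s)=\sum_th_th_{t+s}$. Then $|q|\le1$, and $q(s)=0$ for $|s|\ge p$. At the frequency of $h$, its Fourier transform satisfies $|\hat h|^2\ge p/2$. Hence $\sum_s|q(s)|\ge p/2$, and Cauchy–Schwarz gives

$$Q:=\sum_sq(s)^2\ge p/8=m/16.$$

Let $X'\in\mathcal G(\rho')$ have covariance $r'$. Interleave $m$ independent copies of $X'$, filter the result by $h$, and divide by $\sqrt m$. This produces a stationary Gaussian signal $X$ with covariance

$$r(k)=\frac1m\sum_nr'(n)\,q(k-nm).$$

For $k\ge0$ at most one term is nonzero, and its index satisfies $n\ge0$ and $k\le(n+1)m-1$. Thus $|r(k)|\le\rho_k$, and $X\in\mathcal G(\rho)$.

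The covariance of $HX$ at lag $n$ is $\sum_sq(s)r(nm+s)=(Q/m)r'(n)$. So $\sqrt{m/Q}\,HX$ has the law of a record of $X'$. The mask $\sqrt{m/Q}\,HM$ does not depend on $X'$ and has the required properties. ∎

*Proof of Theorem 1(b).* Fix $\delta<1$, and write $C_\delta$ for constants depending only on $\delta$. By discarding samples we may assume that $d=2^J$. This at most doubles the power and leaves the dyadic sum in (1) unchanged. Let $K$ be the resulting power.

We first bound each $a_i$, $0\le i\le J$. The mask given by Lemma 3 has a coordinate of variance at most $32K$, and it hides white Gaussian noise of power $\rho'_0=a_i$. If $a_i>0$, test whether that coordinate lies in $[-t,t]$. This gives

$$\delta\ge1-\frac{32K}{t^2}-\frac t{\sqrt{a_i}}.$$

Taking $t=(1-\delta)\sqrt{a_i}/2$, we find

$$a_i\le C_\delta K\qquad(0\le i\le J).\tag{13}$$

In particular we may assume $K>0$.

Next choose $i\le J$ to maximize $2^{-i/4}a_i$. Then $\sum_{j<i}a_j^{2/3}\le Ca_i^{2/3}$, so the levels $j\ge i$ carry a fixed fraction of the sum in (1). Apply Lemma 3 with this $i$, divide all powers by $32K$, and rename the resulting objects. We now have a mask $M$ of power at most 1 that $\delta$-hides a class $\mathcal G(\rho)$ with

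$$a_j\le C_\delta,\qquad a_j\le2^{j/4}a_0\qquad(2^j\le d).\tag{14}$$

It remains to prove that $\sum_{2^j\le d}a_j^{2/3}\le C_\delta$ in this situation.

Take $R$ and $\varepsilon$ from Theorem 2 with $\eta=(1-\delta)/2$. Put

$$\mathcal J=\{j\ge1:2^j\le\varepsilon d\},\qquad W=\sum_{j\in\mathcal J}a_j^{2/3}.$$

At most $2+\log_2(1/\varepsilon)$ levels lie outside $\mathcal J$. By (14), it suffices to bound $W$.

Suppose $W>0$, and put

$$\zeta=(R/W)^{3/2},\qquad b_j=\zeta a_j\mathbf 1_{\{j\in\mathcal J\}},\qquad\beta=\sqrt\zeta\,a_0.$$

If $\zeta$ is below a sufficiently small constant depending on $\delta$, then $b$ satisfies the hypotheses of Theorem 2, $b_j\le a_j$, and $\beta\le\min(1,\rho_0)$. By (12) and (14), $E\sup|s_g|\le C\zeta a_0$. Hence $\sup|s_g|\le\beta$ except with probability at most $C\sqrt\zeta$.

When $\sup|s_g|\le\beta$, the function $\beta+s_g$ is the spectral density of a member of $\mathcal G(\rho)$. Indeed, it is nonnegative, its power is $\beta\le\rho_0$, and for $k\in\Lambda_j$ its covariance has absolute value at most

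$$2^{-j}a_j=\rho_{2^j-1}\le\rho_k.$$

The mask hides this signal. Add independent white Gaussian noise of power $1-\beta$ under both hypotheses. The two laws become $\Pi_g$ and a law $\nu$ that does not depend on $g$. Theorem 2 now gives

$$\frac{1+\delta}2\le E\,\mathrm{TV}(\nu,\Pi_g)\le\delta+C\sqrt\zeta.$$

This is impossible for small $\zeta$. Thus $W\le C_\delta$, and the bound $c_\delta A_d$ is proved.

Finally let $\delta\le1/2$ and $n=\lfloor1/(2\delta)\rfloor$, so that $n\ge1/(4\delta)$. Every member of $\mathcal G(n\rho)$ is a sum of $n$ independent members of $\mathcal G(\rho)$. Adding them one at a time shows that a mask which $\delta$-hides $\mathcal G(\rho)$ also $\frac12$-hides $\mathcal G(n\rho)$. Its power is therefore at least $c_{1/2}\,nA_d\ge cA_d/\delta$. ∎

## V. Application - Correlation Decay and Spectral Smoothness

### A. Power Laws

For $\delta\le1/2$ and $d\ge2$, Theorem 1 gives the following orders. The implied constants may depend on $\gamma$.

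| Envelope $\rho_k$ | Order of the least masking power |
|---|---|
| $(k+1)^{-\gamma}$, $0\le\gamma<1$ | $d^{1-\gamma}/\delta$ |
| $(k+1)^{-1}$ | $(\log d)^{3/2}/\delta$ |
| $(k+1)^{-\gamma}$, $\gamma>1$ | $1/\delta$ |

For $\rho_k=(k+1)^{-1}\log^{-\gamma}(k+2)$ with $\gamma\ge0$, the required power stays bounded exactly when $\gamma>3/2$. At $\gamma=3/2$ it grows like $(\log\log d)^{3/2}/\delta$.

Gaussian masks, the class used in [2], can be much more expensive. A covariance matrix of power $K$ has at least $d/2$ eigenvalues not exceeding $2K$. Apply (5) to a white signal of power $\rho_0$. For $\delta<1/100$, it follows that a Gaussian mask needs power at least $c\rho_0\sqrt d/\delta$, however fast $\rho$ decays.

### B. Hölder Spectra

For $0<s\le1$, let $\|S\|_s$ be the sum of the supremum of $|S|$ and its Hölder constant of order $s$ on the circle. Let $\mathcal H_s$ be the class of zero-mean stationary Gaussian signals whose spectral densities satisfy $\|S\|_s\le1$.

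**Corollary 2.** If $s>1/2$, then for every $\delta\in(0,1)$ some stationary mask of power at most $C_s/\delta$ $\delta$-hides $\mathcal H_s$ on infinite records. If $s\le1/2$, then $\sup_{X\in\mathcal H_s}\Delta_\infty(M,X)=1$ for every stationary mask of finite power.

*Proof.* Parseval's identity, applied to $S(x+2^{-j})-S(x)$, bounds the inner sum in (2) by $C2^{-2sj}$ for $j\ge1$. For $j=0$ that sum is at most 1. If $s>1/2$, take $t_j$ proportional to $\delta^{-1}2^{-j(2s-1)/3}$ in Lemma 1.

Now let $s\le1/2$. Rescale so that $M$ has power at most 1. For some $\beta\in(0,1]$, the rescaled class contains all spectral densities with $\|S\|_s\le2\beta$.

Fix $\eta>0$, and take $R,\varepsilon$ from Theorem 2. Put $h_n=\sum_{j\le n}1/j$, and let

$$b_j=(R/h_n)^{3/2}j^{-3/2}\quad(j\le n),\qquad b_j=0\quad(j>n).$$

For large $n$, Theorem 2 applies with any power of two $d\ge2^n/\varepsilon$. Bernstein's inequality and (12) give

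$$E\|s_g\|_s\le C\sum_j2^{j/2}E\sup|s_{g,j}|\le C\sum_jb_j\sqrt j=CR^{3/2}h_n^{-1/2}.$$

This tends to zero, so $\beta+s_g$ belongs to the class with probability tending to one. Adding white Gaussian noise of power $1-\beta$, as in Section IV, shows that the supremum of $\Delta_\infty$ is at least $1-\eta$. Since $\eta$ is arbitrary, the result follows. ∎

## VI. The Known Signal

We return to Example 1. The signal need not be Gaussian here.

**Theorem 3.** Let $X$ be stationary and ergodic, with mean $\mu$ and finite variance $\sigma^2$, not both zero. Suppose that the spectral measure of $X-\mu$ has no atoms. Put

$$P_n=\sigma^2\,\frac{n-1}2+\mu^2\,\frac{n^2-1}{12}\qquad(n=1,2,\dots),$$

and let $\delta^*$ be the piecewise linear function with nodes $\delta^*(P_n)=1/n$. Let $K\ge0$.

(a) Some stationary mask of power $K$ satisfies $\Delta_\infty(M,X)\le\delta^*(K)$.

(b) Any masks $M^{(d)}\in R^d$ of power at most $K$ satisfy $\liminf_{d\to\infty}\Delta_d(M^{(d)},X)\ge\delta^*(K)$.

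Thus, under equal priors, the maximal error in the masking problem tends to $\frac12(1-\delta^*(K))$.

*Proof.* (a) Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$. Let $N$ be independent of them and uniform on $\{0,\dots,n-1\}$. The mask

$$M=X^{(1)}+\dots+X^{(N)}-\mu(n-1)/2$$

is stationary, with mean zero and power $P_n$. Adding $X$ replaces $N$ by $N+1$, so $\Delta_\infty\le1/n$. Mixing the masks for two consecutive values of $n$ gives the intermediate powers.

(b) Write $M=M^{(d)}$, and let $Z(y)=(\bar y,\operatorname{avg}_i(y_i-\bar y)^2)$ consist of the sample mean and sample variance. Let $T_d$ be the covariance matrix of the record of $X$. By Wiener's lemma for measures without atoms, its operator norm satisfies

$$d^{-2}\|T_d\|^2\le d^{-1}\sum_{|k|<d}r(k)^2\longrightarrow0.$$

The cross term $\operatorname{avg}_i(M_i-\bar M)(X_i-\mu)$ has second moment at most $K\|T_d\|/d$, so it tends to zero. With the ergodic theorem, this gives

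$$Z(M+X)-Z(M)\longrightarrow e:=(\mu,\sigma^2)\quad\text{in probability.}$$

The laws of $Z(M)$ are tight. Along a subsequence realizing the lower limit, they converge to the law of a vector $Z=(Z_1,Z_2)$ with $Z_2\ge0$ and $E(Z_1^2+Z_2)\le K$. Total variation is lower semicontinuous under weak convergence. It therefore suffices to show that $\mathrm{TV}(Z,Z+e)\ge\delta^*(K)$.

Condition on the coset of $Z$ modulo the integer multiples of $e$. Each conditional law is a probability sequence $(p_i)$ on the integers. Split each level set $\{i:p_i>t\}$ into maximal runs of consecutive integers. The integral over $t$ of the number of runs equals $\frac12\sum_i|p_i-p_{i-1}|$.

This represents the law of $Z$ as a mixture of uniform laws on progressions $z,z+e,\dots,z+(N-1)e$ in the closed upper half-plane, with

$$E(1/N)=\mathrm{TV}(Z,Z+e).$$

On such a progression the mean of $Z_1^2+Z_2$ is at least $P_N$. Hence $EP_N\le K$. Since $P_n$ is a convex decreasing function of $1/n$, the function $\delta^*$ is convex and decreasing. Jensen's inequality gives

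$$\mathrm{TV}(Z,Z+e)=E\,\delta^*(P_N)\ge\delta^*(EP_N)\ge\delta^*(K).\qquad∎$$

## Appendix

We prove Lemma 2. The first step removes the dependence of the weights on the data.

Given nonnegative numbers $Z_B$ on the leaves, let $Z_I^+$ be the largest value of $\sum_Bp_BZ_B$ over all probability weights on the leaves of $I$ that divide their mass $1:2$ or $2:1$ at every bisection. Then

$$Z_I^+=\tfrac12(Z^+_{I^-}+Z^+_{I^+})+\tfrac16|Z^+_{I^-}-Z^+_{I^+}|.$$

In particular, $Z_I^+$ is at least the arithmetic mean of the $Z_B$ in $I$.

Suppose the $Z_B$ are independent and identically distributed, with finite variance. Let $\sigma_n$ be the standard deviation of $Z_I^+$ when $I$ is $n$ levels above the leaves. The recursion gives

$$\sigma_{n+1}\le\Big(\frac1{\sqrt2}+\frac{\sqrt2}6\Big)\sigma_n=\frac{2\sqrt2}3\,\sigma_n.$$

In the same step the mean increases by at most $\sqrt2\,\sigma_n/6$. Since $2\sqrt2/3<1$, these increases are summable. Hence, uniformly in $I$,

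$$E(Z_I^+)^2\le C\,EZ_B^2.\tag{15}$$

Now take $y$ as in Lemma 2. Given $(u,v)$, it has a density. A tie in the recursion for $f$ requires one of finitely many nonzero polynomials in $y$ to vanish. So almost surely there are no ties, the weights are locally constant, and

$$\frac{\partial f_I}{\partial v_i}=\frac{p_{B|I}}\ell\,\frac{y_iG_i}{\sqrt{v_i}}\qquad(x_i\in B\subset I).\tag{16}$$

Put $\chi_B=\operatorname{avg}_{x_i\in B}G_i^2$. Cauchy–Schwarz gives $N_I^2\le2f_I\chi_I^+$. Also

$$f_I\le\operatorname*{avg}_{x_i\in I}y_i^2\le2\operatorname*{avg}_{x_i\in I}u_i^2+3\chi_I^+.$$

Since $u$ is independent of $G$, (15) gives $E\operatorname{avg}N_I^2\le C$. This is the first assertion.

For the second, put

$$W_B=\operatorname*{avg}_{x_i\in B}\frac{y_iG_i}{\sqrt{v_i}}=\chi_B+\operatorname*{avg}_{x_i\in B}\frac{u_i}{\sqrt{v_i}}G_i.$$

Let $\xi_B$ be the component of $(G_i)_{x_i\in B}$ in the direction of the vector $(u_i/\sqrt{v_i})_{x_i\in B}$. If that vector is zero, use any fixed direction. Because $u_i/\sqrt{v_i}=y_i/\sqrt{v_i}-G_i$, its length is at most $\sqrt\ell\,(\sqrt{2f_B}+\sqrt{\chi_B})$. Therefore

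$$|W_B-1|\le\sqrt{Z_B(1+f_B)},\qquad\text{where}\quad
Z_B=\Big(|\chi_B-1|+\ell^{-1/2}|\xi_B|\big(\sqrt2+\sqrt{\chi_B}\big)\Big)^2.$$

Given $(u,v)$, these $Z_B$ are independent. By rotation invariance they have a common law that depends only on $\ell$, and $EZ_B^2\le C\ell^{-2}$. Cauchy–Schwarz gives

$$\sum_Bp_{B|I}|W_B-1|\le\sqrt{Z_I^+(1+f_I)}.$$

We have $E\operatorname{avg}f_I\le E|y|^2/d\le5/2$. By (15) and a second use of Cauchy–Schwarz, the expected average of the right side is at most $C\ell^{-1/2}$.

Finally, if $k\le\varepsilon d$ and $x_i\in B$, then $|\cos kx_i-\cos kz_B|\le\pi\varepsilon\ell$. By (16),

$$\Gamma_I\le\sum_Bp_{B|I}|W_B-1|+\pi\varepsilon\ell\,N_I.$$

Averaging and taking expectations completes the proof. ∎

## REFERENCES

[1] L. K. Jones, "Some General Principles for the Dual Problem to Statistical Classification", Technical Note 1980-55, M.I.T. Lincoln Laboratory (1980).

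[2] P. Fishman, L. Jones and C. Therrien, "The Design of Masking Processes by the Method of Minimal Divergence", IEEE Trans. Inf. Theory 29 (1983).

[3] S. Shamai and S. Verdú, "Worst-Case Power-Constrained Noise for Binary-Input Channels", IEEE Trans. Inf. Theory 38 (1992).

[4] R. Tandra and A. Sahai, "SNR Walls for Signal Detection", IEEE J. Sel. Topics Signal Process. 2 (2008).

[5] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley and D. Goeckel, "Covert Communication in the Presence of an Uninformed Jammer", arXiv:1608.00698.

[6] X. Chen, F. Gao, M. Qiu, J. Zhang, F. Shu and S. Yan, "Achieving Covert Communication with a Probabilistic Jamming Strategy", arXiv:2308.04278.

[7] P. J. Bickel, "Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted", Ann. Statist. 9 (1981).

[8] S. Guo, E. X. Fang and J. Lu, "Vector Balancing via Directional Total Variation", arXiv:2609.11189.

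[9] K. Bairaktari and K. G. Larsen, "The Binary Tree Mechanism is Optimal for Approximate Differentially Private Continual Counting", preprint (2026).

[10] L. Devroye, A. Mehrabian and T. Reddad, "The Total Variation Distance between High-Dimensional Gaussians with the Same Mean", arXiv:1810.08693.

[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, Berlin, 2006).

[12] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. (Cambridge University Press, Cambridge, 1985).
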